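# Decentralized ε-Nash Equilibria for Major Minor LQG Mean-Field Game Systems Beyond the Blow-Up of the Consistency Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-Nash theorem for finite-horizon major-minor LQG mean-field games assumes that a coupled Riccati system is solvable, and this can fail for all large horizons. For systems with constant coefficient matrices, convex costs and finitely many types, we replace solvability by a weaker non-resonance condition, which holds for every horizon outside a discrete set. Under this condition, for each ε > 0, we construct decentralized linear control laws with memory that form an ε-Nash equilibrium in the infinite population and in all sufficiently large finite populations. The laws depend on ε, and the required population size is not quantified. Examples show that an exact infinite-population equilibrium need not exist and that the non-resonance condition cannot be dropped.

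**Keywords:** convex analysis, LQG systems, major-minor mean-field games, Riccati blow-up

## 1. Introduction

Mean-field game (MFG) theory [2, 3] builds approximate Nash equilibria for large populations from strategies that use only local information. Huang [4] introduced the linear quadratic Gaussian (LQG) model with a major agent, whose noise makes the mean field random. Kernel representations of this mean field appear in [5, 6], and nonlinear and probabilistic formulations in [7, 8].

Firoozi, Jaimungal and Caines [1] use Gâteaux derivatives to derive the equilibrium for a general class of major-minor (MM) LQG systems. Their ε-Nash theorem assumes that the resulting consistency equations are solvable on the whole time interval. For one type of minor agent, Ma and Huang [9] show that solvability of such a Riccati system characterizes asymptotic solvability of the centralized games and gives decentralized $O(N^{-1/2})$-Nash strategies. The relation with the master equations is studied in [10]. Without a major agent, the rate $O(1/N)$ is proved in [11], again assuming Riccati solvability.

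Existence theorems for related MM models require a short horizon [12, 13], monotonicity together with large noise for the major agent [14, 15], or a small-gain condition [16]. To our knowledge, it has not been known whether the model of [1] has decentralized ε-Nash equilibria once its consistency equations blow up.

We show that it does, except possibly at isolated horizons. Under the other standing assumptions of [1], the contributions are as follows.

- We prove the finite-population ε-Nash property and second order stability under a non-resonance condition (Theorem 5). The strategies are linear in the observed histories and use the same information as in [1]. Deviations may be nonlinear and may use full information.

- The condition follows from the solvability assumption of [1]. It also holds whenever an explicit nonzero entire function does not vanish at the horizon $T$ (Theorem 4). No smallness, monotonicity or nondegeneracy of noise is needed. In Example 1 the theorem of [1] is unavailable for all $T\ge1$, while ours applies for all $T>0$.

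- Unlike those of [1], our strategies depend on ε and form only an approximate equilibrium in the infinite population. Example 2 shows that this is unavoidable. Example 3 shows that, without the non-resonance condition, there may be no decentralized ε-Nash equilibrium for small ε.

In the construction, the minor agents react to the part of the major agent's motion that it can control only at sampling times. Consistency then becomes a backward sequence of linear systems, as in discrete-time games [21], and a generic perturbation makes these systems solvable. The resulting gains admit no useful bound. However, the major agent's optimal response is a contraction whatever the gains are, and this controls the errors. The contraction is a version of Kalman's return-difference identity [19] and of triangular factorization [20]. Determinant criteria for mean-field boundary value problems appear in [17, 18], and our non-resonance condition is modelled on the Hautus test [22].

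Section 2 collects facts on quadratic functionals. Section 3 treats single-agent problems with memory. Section 4 contains the main theorem and the examples.

## 2. Convex Analysis Overview

We write $|\cdot|$ for Hilbert and Hilbert–Schmidt norms and $\|\cdot\|$ for operator norms. Let $\mathscr V$ be a closed subspace of a real Hilbert space, with orthogonal projection $P$, and let $\mathcal T$ be a bounded operator into another Hilbert space. The functional
$$J(u)=\tfrac12|u|^2+\tfrac12|f+\mathcal Tu|^2,\qquad u\in\mathscr V,$$
has Gâteaux derivative $\mathcal DJ(u)=P(u+\mathcal T^*(f+\mathcal Tu))$. Its unique minimizer $u^o$ is characterized by $\mathcal DJ(u^o)=0$. We call $J(u)-J(u^o)$ the *regret* of $u$. The following estimates are standard.

**Theorem 1 (Regret Estimates).** *The regret of $u$*

(a) *equals $\frac12|u-u^o|^2+\frac12|\mathcal T(u-u^o)|^2$ and is at most $J(u)$;*

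(b) *is at most $\frac12(|g|^2+|d|^2)$ whenever $\mathcal DJ(u)=P(g+\mathcal T^*d)$;*

(c) *is at least $|\mathcal DJ(u)|^2/(2+2\|\mathcal T\|^2)$.*

*Proof.* For $\omega\in\mathscr V$,
$$J(u+\omega)-J(u)=\langle\mathcal DJ(u),\omega\rangle+\tfrac12|\omega|^2+\tfrac12|\mathcal T\omega|^2 .$$
For (a), use this at $u^o$ and note that $J\ge0$. For (b), complete the squares in $\omega$ and $\mathcal T\omega$ separately. For (c), take $\omega=-\mathcal DJ(u)/(1+\|\mathcal T\|^2)$. ∎

## 3. Single-Agent LQG Problems with Memory

Let $\mathfrak T=[0,T]$ and $\mathbb U=L^2(\mathfrak T;\mathbb R^{m_0})$. On any $L^2$ space over $\mathfrak T$, let $P_r$ be multiplication by $1_{[r,T]}$. A *causal kernel* is a bounded measurable matrix function $a(t,r)$ that vanishes for $t<r$. We write $a(r)$ for the map $\xi\mapsto a(\cdot,r)\xi$.

A Hilbert–Schmidt operator $\mathcal H$ on $\mathbb U$ is identified with its columns $\mathcal H(r)$, so that
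$$\mathcal Hu=\int_0^T\mathcal H(r)u_r\,dr,\qquad |\mathcal H|^2=\int_0^T|\mathcal H(r)|^2dr .$$

### 3.1. Dynamics

An agent controls the $\mathbb R^n$-valued process
$$dy_t=Bu_t\,dt+\sigma\,dw_t ,$$
where $w$ is a Wiener process for a filtration $(\mathcal F_t)$. All adapted $u\in L^2(\Omega;\mathbb U)$ are admissible.

### 3.2. Cost Functional

Let $\chi$ be a square-integrable $\mathcal F_0$-measurable vector. Let $f$ and $\tau(r)$ be linear maps into a separable Hilbert space, with $\tau$ bounded and measurable in $r$. The cost is
$$J(u)=\tfrac12\mathbb E\Big[|u|^2+\Big|f\chi+\int_0^T\tau(r)\,dy_r\Big|^2\Big].$$
Let $\mathcal T$ have columns $\tau(r)B$. A shock $\xi\in\mathbb R^n$ at time $r$ gives the deterministic problem
$$j_{r,\xi}(a)=\tfrac12|a|^2+\tfrac12|\tau(r)\xi+\mathcal Ta|^2,\qquad a\in P_r\mathbb U .$$

### 3.3. Optimal Control Action

**Theorem 2 (Regret of a Linear Control).** *Let $a$ be a causal kernel, and let $a_\circ$ satisfy $a_\circ+\mathcal T^*(f+\mathcal Ta_\circ)=0$. Let $\ell_r(\xi)$ be the regret of $a(r)\xi$ for $j_{r,\xi}$. Then $\ell_r$ is a nonnegative quadratic form, and*
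$$u=a_\circ\chi+\int_0^Ta(r)\sigma\,dw_r$$
*has regret $\sum_l\int_0^T\ell_r(\sigma^l)\,dr$, where $\sigma^l$ are the columns of $\sigma$.*

*Proof.* The minimizer of $j_{r,\xi}$ is $a^o(r)\xi$, where
$$a^o(r)=-(I+P_r\mathcal T^*\mathcal TP_r)^{-1}P_r\mathcal T^*\tau(r).$$
Define $u^o$ like $u$, with $a^o$ in place of $a$. The derivative $\mathcal DJ(u^o)$ is the projection onto adapted processes of
$$\int_0^T\big[a^o(r)+\mathcal T^*(\tau(r)+\mathcal Ta^o(r))\big]\sigma\,dw_r .$$
The bracket vanishes at times $t\ge r$. The value of this process at time $t$ therefore involves only increments of $w$ after $t$, and its projection is zero. Hence $u^o$ is optimal. Theorem 1(a), applied to $J$ and to $j_{r,\xi}$, and Itô's isometry give the result. ∎

**Theorem 3 (Return-Difference Identity).** *Let $\mathcal T$ be any operator on $\mathbb U$ with bounded measurable columns. For $\xi\in\mathbb R^{m_0}$, let $\hat a(r)\xi$ minimize $|a|^2+|\mathcal T(r)\xi+\mathcal Ta|^2$ over $P_r\mathbb U$. Put*
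$$(\Theta u)_t=u_t+\int_0^t\hat a(t,r)u_r\,dr .$$
*Then $\Theta^*\Theta+(\mathcal T\Theta)^*\mathcal T\Theta=I$. In particular, $\|\Theta\|\le1$ and $\|\mathcal T\Theta\|\le1$.*

*Proof.* The columns of $\mathcal T\Theta$ are $o(r)=\mathcal T(r)+\mathcal T\hat a(r)$. They are bounded, since $|o(r)|\le|\mathcal T(r)|$. Optimality means
$$\hat a(t,r)+\mathcal T(t)^*o(r)=0,\qquad t>r, \tag{1}$$
so $\hat a$ is a causal kernel. The self-adjoint operator $\Theta^*\Theta+(\mathcal T\Theta)^*\mathcal T\Theta-I$ has, for $s>r$, the kernel
$$\big[\hat a(s,r)+\mathcal T(s)^*o(r)\big]+\int_s^T\hat a(t,s)^\top\big[\hat a(t,r)+\mathcal T(t)^*o(r)\big]dt .$$
This is zero by (1). By symmetry the kernel also vanishes for $s<r$. ∎

## 4. Major Minor LQG Mean-Field Game Systems

### 4.1. Dynamics

We use the model of [1]. The major agent $0$ and a minor agent $i\in\{1,\dots,N\}$ of type $k\in\{1,\dots,K\}$ satisfy
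$$\begin{aligned}
dx^0_t&=(A_0x^0_t+F_0x^{(N)}_t+B_0u^0_t+b_0(t))\,dt+\sigma_0\,dw^0_t,\\
dx^i_t&=(A_kx^i_t+F_kx^{(N)}_t+G_kx^0_t+B_ku^i_t+b_k(t))\,dt+\sigma_k\,dw^i_t,
\end{aligned}\tag{2}$$
where $x^{(N)}=\frac1N\sum_{i=1}^Nx^i$. States lie in $\mathbb R^n$ and controls in $\mathbb R^m$. The matrices are constant, the $b_k$ are deterministic, bounded and measurable, and the $w^i$ are independent Wiener processes.

**Assumption 1.** The initial states are centered, mutually independent and independent of the Wiener processes. Their second moments are uniformly bounded.

#### 4.1.1. Agent Types

Types are deterministic. If they are sampled independently of the initial states and noises, we condition on them. The major agent is given type $0$. Let $\pi^N_k$ be the fraction of minor agents of type $k$.

**Assumption 2.** $\pi^N\to\pi$ as $N\to\infty$.

#### 4.1.2. Control σ-Fields

Control laws are *decentralized* if $u^0$ uses only the history of $x^0$, and $u^i$ uses only the histories of $x^i$ and $x^0$. A deviating agent may choose from the set $\mathcal U$ of all square-integrable processes adapted to the filtration of all initial states and noises. The other agents keep their feedback laws. Thus $\mathcal U$ includes the deviations allowed in [1].

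### 4.2. Cost Functionals

The tracking errors are
$$\zeta^0=x^0-H_0x^{(N)}-\eta_0,\qquad \zeta^i=x^i-H_kx^0-\widehat H_kx^{(N)}-\eta_k .$$
An agent $i\ge0$ of type $k$ minimizes
$$J_i^N=\tfrac12\mathbb E\Big[\zeta_T^{i\top}\widehat Q_k\zeta^i_T+\int_0^T\big(\zeta_t^{i\top}Q_k\zeta_t^i+2\zeta_t^{i\top}S_ku_t^i+u_t^{i\top}R_ku_t^i\big)dt\Big].\tag{3}$$
The cross weight $S_k$ is called $N_k$ in [1].

**Assumption 3.** For $0\le k\le K$, we have $\widehat Q_k\ge0$, $R_k>0$ and $\tilde Q_k:=Q_k-S_kR_k^{-1}S_k^\top\ge0$.

Let $\mathbb X_d=L^2(\mathfrak T;\mathbb R^d)\times\mathbb R^d$, whose elements record a path and its terminal value. Let $\mathcal W_k$ multiply the path by $\tilde Q_k$ and the terminal value by $\widehat Q_k$. In terms of the *normalized control* $\tilde u^i=R_k^{1/2}(u^i+R_k^{-1}S_k^\top\zeta^i)$,
$$J_i^N=\tfrac12\mathbb E\big[|\tilde u^i|^2+|\mathcal W_k^{1/2}\zeta^i|^2\big].\tag{4}$$
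The dynamics keep the form (2), with control $\tilde u^i$ and the following coefficients, where $L_k=B_kR_k^{-1}S_k^\top$:
$$\tilde A_k=A_k-L_k,\quad \tilde B_k=B_kR_k^{-1/2},\quad \tilde b_k=b_k+L_k\eta_k\qquad(k\ge0),$$
$$\tilde F_0=F_0+L_0H_0,\qquad \tilde F_k=F_k+L_k\widehat H_k,\quad \tilde G_k=G_k+L_kH_k\qquad(k\ge1).$$

Let $m_0=\operatorname{rank}B_0$, which may be zero. Choose an isometry $V$ from $\mathbb R^{m_0}$ onto $(\ker\tilde B_0)^\perp$ and put $B=\tilde B_0V$. Choose $E$ so that $[B,E]$ is an invertible $n\times n$ matrix.

### 4.3. Solutions to Major Minor LQG MFG Problems

**Linear profiles.** Let $\mathbb V=L^2(\mathfrak T;\mathbb R^{mK})$, $\chi=(1,x^0_0)$ and $\bar x^\pi=\sum_k\pi_k\bar x^k$. A *linear profile* consists of causal kernels $\kappa,a$ and bounded measurable matrix functions $\kappa_\circ,a_\circ$. Every agent computes $(y,\bar x,v,u)$ from the observed path $x^0$ by
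$$\begin{aligned}
dx^0&=(\tilde A_0x^0+\tilde F_0\bar x^\pi+\tilde b_0)\,dt+dy, &y_0&=0,\\
d\bar x^k&=(\tilde A_k\bar x^k+\tilde G_kx^0+\tilde F_k\bar x^\pi+\tilde B_kv^k+\tilde b_k)\,dt,&\bar x^k_0&=0,
\end{aligned}\tag{5}$$
$$v=\kappa_\circ\chi+\int_0^T\kappa(r)\,dy_r,\qquad u=a_\circ\chi+\int_0^Ta(r)\,(dy_r-Bu_r\,dr).\tag{6}$$
Given $x^0$, this is a linear Volterra system with bounded kernels. It has a unique solution, which is adapted to $x^0$. The agents apply the decentralized laws
$$\begin{aligned}
u^{0,*}&=R_0^{-1/2}Vu-R_0^{-1}S_0^\top(x^0-H_0\bar x^\pi-\eta_0),\\
u^{i,*}&=R_k^{-1/2}\big(v^k-\tilde B_k^\top\Xi_k(x^i-\bar x^k)\big)-R_k^{-1}S_k^\top(x^i-H_kx^0-\widehat H_k\bar x^\pi-\eta_k).
\end{aligned}\tag{7}$$
Here $\Xi_k$ solves the ordinary regulator equation
$$-\dot\Xi_k=\Xi_k\tilde A_k+\tilde A_k^\top\Xi_k-\Xi_k\tilde B_k\tilde B_k^\top\Xi_k+\tilde Q_k,\qquad \Xi_k(T)=\widehat Q_k,$$
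which is solvable on every horizon by Assumption 3.

The infinite-population system and its costs $J_i^\infty$ are obtained by replacing $x^{(N)}$ with $\bar x^\pi$ in (2)–(3). In that system, the differences $x^i-\bar x^k$ of agents who follow (7) are independent and centered. Thus $\bar x^k$ is the mean field of type $k$, even when the major agent deviates.

**Operators.** Put $X=(x^0,\bar x^1,\dots,\bar x^K)$ and $\mathbb X=\mathbb X_{n+nK}$. Let $\mathbb A$ and $\mathbb B$ be the coefficient matrices of $X$ and $v$ in (5), and let $\mathbb B_0=[B^\top,0]^\top$. Variation of constants gives
$$X=e_\circ\chi+\int_0^Te(r)\,dy_r+\mathcal Gv\quad\text{in }\mathbb X,$$
where $e$ is bounded and $|e(r)-e(s)|^2\le C|r-s|$. Let $\mathcal E:\mathbb U\to\mathbb X$ have columns $e(r)B$.

Let $\mathcal G_k\omega\in\mathbb X_n$ solve $\dot x=\tilde A_kx+\tilde B_k\omega$ with $x_0=0$. Define
$$\Gamma_0X=x^0-H_0\bar x^\pi,\qquad \Gamma_kX=\bar x^k-H_kx^0-\widehat H_k\bar x^\pi,$$
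$$\mathcal C=\mathcal W_0^{1/2}\Gamma_0,\qquad \mathcal L=(\mathcal G_k^*\mathcal W_k\Gamma_k)_{k=1}^K,\qquad \mathcal K=\mathcal L\mathcal G .$$

These operators have differential descriptions. For $k=1,\dots,K$, let $\hat A,\hat B$ be block diagonal with blocks $\tilde A_k,\tilde B_k$, and let $\mathbb L,\hat{\mathbb L}$ have block rows $\tilde Q_k\Gamma_k,\widehat Q_k\Gamma_k$. Put $\mathbb Q=\Gamma_0^\top\tilde Q_0\Gamma_0$ and $\hat{\mathbb Q}=\Gamma_0^\top\widehat Q_0\Gamma_0$. For $Y\in\mathbb X$,
$$\begin{aligned}
\mathcal LY&=\hat B^\top p,&-\dot p&=\hat A^\top p+\mathbb LY,&p_T&=\hat{\mathbb L}Y_T,\\
(\mathcal E^*,\mathcal G^*)\,\mathcal C^*\mathcal CY&=(\mathbb B_0^\top\lambda,\mathbb B^\top\lambda),&-\dot\lambda&=\mathbb A^\top\lambda+\mathbb QY,&\lambda_T&=\hat{\mathbb Q}Y_T .
\end{aligned}\tag{8}$$
The operators $\mathcal E,\mathcal G,\mathcal L$ are compact, and $\sup_t|(\mathcal LY)_t|\le C|Y|$.

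A nonzero element of $\ker(I+\mathcal K)$ is a *resonance*. It is a change in the minor agents' mean control that is a best response to itself when $y$ is held fixed. We exclude only resonances that the major agent's cost does not detect, and adjoint resonances that its control cannot reach.

**Assumption 4 (Non-Resonance).**

(a) If $(I+\mathcal K)\nu=0$ and $\mathcal C\mathcal G\nu=0$, then $\nu=0$.

(b) If $(I+\mathcal K^*)\psi=0$ and $(\mathcal L\mathcal E)^*\psi=0$, then $\psi=0$.

To compare this with [1], take a solution of its consistency equations. In the notation of that paper, put $\Pi=\Pi_0$ and let $\Lambda$ have block rows $[\Pi_{k,12},\ \Pi_{k,11}\mathbf e_k+\Pi_{k,13}]$. The equation for $\Pi_0$ and the first block rows of the equations for $\Pi_k$ give, with $\mathbb A_\Lambda=\mathbb A-\mathbb B\hat B^\top\Lambda$,
$$\begin{aligned}
-\dot\Pi&=\Pi\mathbb A_\Lambda+\mathbb A_\Lambda^\top\Pi-\Pi\mathbb B_0\mathbb B_0^\top\Pi+\mathbb Q,&\Pi(T)&=\hat{\mathbb Q},\\
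-\dot\Lambda&=\Lambda(\mathbb A_\Lambda-\mathbb B_0\mathbb B_0^\top\Pi)+\hat A^\top\Lambda+\mathbb L,&\Lambda(T)&=\hat{\mathbb L}.
\end{aligned}\tag{9}$$

**Theorem 4 (Scope of Non-Resonance).** *Under Assumption 3, Assumption 4 holds if (9) has a solution on $\mathfrak T$. It also holds if $D(T)\ne0$, where*
$$D(s)=\det\left([-\hat{\mathbb L},\ I]\,\exp\left(s\begin{bmatrix}\mathbb A&-\mathbb B\hat B^\top\\-\mathbb L&-\hat A^\top\end{bmatrix}\right)\begin{bmatrix}0\\I\end{bmatrix}\right).$$
*Since $D$ is entire and $D(0)=1$, Assumption 4 fails for at most finitely many horizons in each bounded interval.*

*Proof.* Suppose that $(I+P_r\mathcal KP_r)\nu=0$ with $\nu\neq0$, and put $Y=\mathcal G\nu$. Then $Y_r=0$ and $\nu=-\hat B^\top p$ on $[r,T]$. On this interval $(Y,p)$ solves the linear system whose matrix appears in $D$. Necessarily $p_r\ne0$, and the terminal condition in (8) gives
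$$I+P_r\mathcal KP_r\ \text{singular}\quad\Longrightarrow\quad D(T-r)=0.\tag{10}$$
Taking $r=0$ and using the Fredholm alternative proves the second assertion.

Now let (9) be solvable. On $\mathbb U\times\mathbb V$ define
$$\tilde M(a,\nu)=(a+\mathbb B_0^\top\lambda,\ \nu+\mathcal LY),\qquad Y=\mathcal Ea+\mathcal G\nu,$$
where $\lambda$ solves (8) with $\mathbb A_\Lambda$ in place of $\mathbb A$. For an element of $\ker\tilde M$, put
$$\lambda'=\lambda-\Pi Y,\qquad p'=p-\Lambda Y,\qquad d=\mathbb B_0\mathbb B_0^\top\lambda'+\mathbb B\hat B^\top p'.$$
By (9),
$$\dot\lambda'=-\mathbb A_\Lambda^\top\lambda'+\Pi d,\qquad \dot p'=-\hat A^\top p'+\Lambda d,\qquad \lambda'_T=0,\quad p'_T=0 .$$
Hence $\lambda'$ and $p'$ vanish. Then $Y$ solves a homogeneous linear equation with $Y_0=0$, so $(a,\nu)=0$. Since $\tilde M-I$ is compact, $\tilde M$ is bijective.

A vector $\nu$ as in (a) satisfies $\tilde M(0,\nu)=0$. A vector $\psi$ as in (b) makes $(0,\psi)$ orthogonal to the range of $\tilde M$. Both therefore vanish. ∎

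**Theorem 5 (ε-Nash Equilibrium without Solvability).** *Let Assumptions 1–4 hold. For every $\epsilon>0$ there are a linear profile and a constant $C_\epsilon$, both independent of $N$, such that the decentralized laws (7) have the following properties.*

(i) *In the infinite population, every agent $i\ge0$ satisfies*
$$J_i^\infty(u^{i,*},u^{-i,*})\le\inf_{u^i\in\mathcal U}J_i^\infty(u^i,u^{-i,*})+\epsilon/2 .$$

(ii) *The agents are second order stable: $\sup_N\max_{0\le i\le N}\sup_{t\in\mathfrak T}\mathbb E|x^i_t|^2\le C_\epsilon$.*

(iii) *For every $N$ and $0\le i\le N$,*
$$J_i^N(u^{i,*},u^{-i,*})\le\inf_{u^i\in\mathcal U}J_i^N(u^i,u^{-i,*})+\epsilon/2+C_\epsilon\big(N^{-1/2}+|\pi^N-\pi|\big).$$
*In particular, the laws form an $\epsilon$-Nash equilibrium for all sufficiently large $N$.*

*Proof.* Part (I) constructs the profile in the infinite population. Part (II) transfers it to finite populations.

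#### (I) Infinite population

For a linear profile, let $\mathcal R:\mathbb U\to\mathbb V$ have columns $\kappa(r)B$. This operator is the reaction of the minor agents to the major agent's control. Put
$$\mathcal T=\mathcal C(\mathcal E+\mathcal G\mathcal R),\qquad \nu(r)=\kappa(r)+\mathcal Ra(r),\qquad Y(r)=e(r)+\mathcal Ea(r)+\mathcal G\nu(r).$$
Define $\nu_\circ$ and $Y_\circ$ in the same way from $\kappa_\circ,a_\circ,e_\circ$. When nobody deviates, $dy-Bu\,dt=\sigma_0dw^0$, so
$$(u,v,X)=(a_\circ,\nu_\circ,Y_\circ)\chi+\int_0^T(a(r),\nu(r),Y(r))\,\sigma_0\,dw^0_r .$$
Put $c_0=\mathcal W_0^{1/2}\eta_0$ and $c=(\mathcal G_k^*\mathcal W_k\eta_k)_{k=1}^K$. We shall arrange that, for every value of $x_0^0$,
$$a_\circ\chi+\mathcal T^*(\mathcal CY_\circ\chi-c_0)=0,\qquad \nu_\circ\chi+\mathcal LY_\circ\chi-c=0.\tag{11}$$

***(i) Major Agent.*** Since $\tilde B_0\tilde u^0=BV^\top\tilde u^0$, the major agent may restrict its normalized control to the range of $V$. Its problem is then that of Section 3, with $\tau(r)=\mathcal C(e(r)+\mathcal G\kappa(r))$. By (11) and Theorem 2, its regret is at most
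$$C\sum_{\xi}\int_0^T\ell_r(\xi)\,dr,\tag{12}$$
where $\xi$ runs over the columns of $[B,E]$. The constant depends only on $\sigma_0$ and $[B,E]$.

***(ii) Minor Agent.*** A minor agent does not affect $X$. By (4), its Gâteaux derivative is the adapted projection of
$$\tilde u^i+\mathcal G_k^*\mathcal W_k\zeta^i=(v+\mathcal LX-c)^k+\big(\mathcal G_k^*\mathcal W_k-\tilde B_k^\top\Xi_k\big)(x^i-\bar x^k).$$
The last term has zero projection, because $x^i-\bar x^k$ is the optimally controlled state of the regulator that defines $\Xi_k$. By (11), the projection of $v+\mathcal LX-c$ is $\int_0^Tg(r)\sigma_0\,dw^0_r$, where
$$g(r)=P_r\big(\nu(r)+\mathcal LY(r)\big).$$
By Theorem 1(b), the regret is at most
$$C\int_0^T\big(|g(r)B|^2+|g(r)E|^2\big)dr.\tag{13}$$

***(iii) Mean Field and Approximate Consistency.*** It remains to satisfy (11) while making (12) and (13) small. For any Hilbert–Schmidt $\mathcal R$, with $\mathcal T$ as above, define on $\mathbb U\times\mathbb V$
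$$M(\mathcal R)(a,\nu)=(a+\mathcal T^*\mathcal CY,\ \nu+\mathcal LY),\qquad Y=\mathcal Ea+\mathcal G\nu,$$
$$M_r(\mathcal R)=I+P_r(M(\mathcal R)-I)P_r .$$
The operator $M(\mathcal R)-I$ is compact, so $M_r(\mathcal R)$ is norm continuous in $r$. The proof of (10), with $(\lambda,p)$ in place of $p$, gives another entire function equal to $1$ at zero. Consequently, $M_r(0)$ is invertible for all but finitely many $r\in\mathfrak T$.

We use dyadic grids $t_j=jh$, where $h=T/J$ and $J$ is a power of $2$, and write $I_j=(t_{j-1},t_j]$. A *step operator* $\mathcal H$ has a constant column $\mathcal H_j$ on each $I_j$. For $q=(q_1,\dots,q_J)$, write $\mathcal H[q]=\sum_j\mathcal H_jq_j$. A step operator into $\mathbb V$ is *causal* if each $\mathcal H_j$ has values that are bounded functions supported in $[t_j,T]$.

**Step (iii.a): there is a causal step operator $\mathcal R^\sharp$ with $M(\mathcal R^\sharp)$ invertible.**

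If $M(0)$ is invertible, take $\mathcal R^\sharp=0$. Otherwise choose bases $(a_l,\nu_l)$ of $\ker M(0)$ and $(\phi_l,\psi_l)$ of $\ker M(0)^*$. They have the same finite size. Put
$$f_l=(\mathcal C\mathcal G)^*\mathcal C(\mathcal Ea_l+\mathcal G\nu_l).$$

The $f_l$ are linearly independent. Indeed, if $(a,\nu)\in\ker M(0)$ and $(\mathcal C\mathcal G)^*\mathcal CY=0$, then
$$0=\langle a,a+(\mathcal C\mathcal E)^*\mathcal CY\rangle+\langle\nu,(\mathcal C\mathcal G)^*\mathcal CY\rangle=|a|^2+|\mathcal CY|^2 .$$
Thus $a=0$, and Assumption 4(a) gives $\nu=0$. The $\phi_l$ are also independent, because $(0,\psi)\in\ker M(0)^*$ forces $\psi=0$ by Assumption 4(b).

The equation for $\ker M(0)^*$ reads
$$(\phi,\psi)=-(\mathcal E^*,\mathcal G^*)\Big(\mathcal C^*\mathcal C\mathcal E\phi+\sum_k\Gamma_k^\top\mathcal W_k\mathcal G_k\psi^k\Big).$$
Like the equation for $\ker M(0)$, it is a homogeneous system of forward and backward linear differential equations with constant coefficients. Hence the $f_l$ and $\phi_l$ are real analytic, and each family remains independent on every subinterval.

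We can therefore choose bounded functions $g_l$ supported in $[T/2,T]$, and dyadic step functions $\vartheta_l$ supported in $[0,T/2]$, with $\langle g_l,f_j\rangle=\langle\vartheta_l,\phi_j\rangle=\delta_{lj}$. Then
$$\mathcal R'u=\sum_lg_l\langle\vartheta_l,u\rangle$$
is a causal step operator on all sufficiently fine dyadic grids. Moreover $M(s\mathcal R')=M(0)+sM'$, where
$$\langle(\phi_l,\psi_l),M'(a_j,\nu_j)\rangle=\langle\mathcal R'\phi_l,f_j\rangle=\delta_{lj}.\tag{14}$$

Suppose that $M(s\mathcal R')$ had unit null vectors along a sequence of nonzero $s\to0$. By compactness of $M(0)-I$, a subsequence would converge to a unit vector $x\in\ker M(0)$ with $M'x\perp\ker M(0)^*$. This contradicts (14). So we may take $\mathcal R^\sharp=s\mathcal R'$ for a small $s\neq0$.

For the rest of Part (I), constants $C$ depend only on the model, $T$ and $\mathcal R^\sharp$.

**Step (iii.b): construction of the reaction operator.**

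Fix $\delta>0$. By (10), the times $r$ at which $I+P_r\mathcal KP_r$ is singular lie in a finite union $O$ of open intervals of total length at most $\delta$. On $\mathfrak T\setminus O$ the inverse has norm at most some $c_\delta\ge1$.

Call a step $j$ *good* if $t_j\notin O$, and *bad* otherwise. Take $h$ so small that the bad steps have total length at most $2\delta$. For good $j$, put
$$\mathcal B_j=-(I+P_{t_j}\mathcal KP_{t_j})^{-1}P_{t_j}\mathcal L .$$
Then $\|\mathcal B_j\|\le Cc_\delta$. For every $Y\in\mathbb X$, the function $\nu'=\mathcal B_jY$ satisfies
$$\nu'+P_{t_j}\mathcal L(Y+\mathcal G\nu')=0,\tag{15}$$
so it is bounded and supported in $[t_j,T]$.

Let $\mathcal E^h$ be the step operator with columns $\mathcal E(t_j)$. Then $|\mathcal E-\mathcal E^h|^2\le Ch$. For a step operator $\mathcal R$, put $\mathcal T^h=\mathcal C(\mathcal E^h+\mathcal G\mathcal R)$ and
$$Z_j=\big\{q:\ q_i=0\ \ (i<j),\qquad q_i+h(\mathcal T^h_i)^*\mathcal T^h[q]=0\ \ (i>j)\big\}.$$
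An element of $Z_j$ is determined by $q_j$, because the matrix
$$I+h\big[(\mathcal T_i^h)^*\mathcal T_l^h\big]_{i,l>j}\tag{16}$$
is positive definite.

Introduce a real parameter $z$, and put $\alpha=z(z+1)/2$ and $\beta=z(z-1)/2$. At $z=0,-1,1$, the pair $(\alpha,\beta)$ equals $(0,0),(0,1),(1,0)$, respectively. We construct causal step operators $\mathcal R=\mathcal R_z$ such that, for all but finitely many $z$,
$$\begin{aligned}
\mathcal R_j&=\beta\mathcal R_j^\sharp &&(j\text{ bad}),\\
\mathcal R[q]&=\alpha\mathcal B_j\mathcal E^h[q]+\beta\mathcal R^\sharp[q]=:\mathcal N_j[q] &&(j\text{ good},\ q\in Z_j).
\end{aligned}\tag{17}$$
The family will be *rational*, meaning a finite combination of fixed operators with rational coefficients in $z$. At $z=0$ and $z=-1$ it will have no pole and will equal $\beta\mathcal R^\sharp$.

Proceed backward in $j$. On a bad step, use the first line of (17). On a good step, set $\theta_i=0$ for $i<j$ and $\theta_j=I$, and solve for the matrices $\theta_i$, $i>j$, in
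$$\theta_i+h(\mathcal T_i^h)^*\mathcal C\big(\mathcal E^h[\theta]+\mathcal G\mathcal N_j[\theta]\big)=0,\qquad i>j.\tag{18}$$
This finite linear system involves only columns already constructed, and its coefficients are rational in $z$. At $z=0$ and $z=-1$ its matrix is (16). Its solution is therefore rational and has no pole at these two points. Define
$$\mathcal R_j=\mathcal N_j[\theta]-\sum_{i>j}\mathcal R_i\theta_i .$$
This column is rational, has bounded values supported in $[t_j,T]$, and equals $\beta\mathcal R_j^\sharp$ at $z=0,-1$.

Since $\mathcal R[\theta]=\mathcal N_j[\theta]$, equation (18) says that the columns of $\theta$ lie in $Z_j$. They span $Z_j$ because $\theta_j=I$. This proves (17).

**Step (iii.c): shocks in the range of $B$.**

Let $z\in[0,2]$ avoid the finite exceptional set. Apply Theorem 3 to $\mathcal T^h$, obtaining $\hat a$ and $\Theta$. Define
$$\kappa(r)B=\mathcal R(r),\qquad a(r)B=\begin{cases}\hat a(r)&\text{on good steps},\\0&\text{on bad steps}.\end{cases}$$

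On bad steps, $\nu(r)B=\beta\mathcal R^\sharp(r)$ and $Y(r)B$ are bounded by $C$. By Theorem 1(a), these steps contribute at most $C\delta$ to the $B$-terms of (12) and (13).

Now let $r\in I_j$ with $j$ good. Put $q_i=1_{\{i=j\}}I+\int_{I_i}\hat a(t,r)\,dt$. Every step operator satisfies $(\mathcal H\Theta)(r)=\mathcal H[q]$. Integrating (1) over $I_i$, $i>j$, shows that the columns of $q$ lie in $Z_j$. Hence (17) gives
$$\nu(r)B=(\mathcal R\Theta)(r)=\alpha\nu'+\beta(\mathcal R^\sharp\Theta)(r),\qquad \nu':=\mathcal B_j(\mathcal E^h\Theta)(r).$$
Put $Y'=(\mathcal E^h\Theta)(r)+\mathcal G\nu'$. By (15),
$$|P_r(\nu'+\mathcal LY')|=|(P_r-P_{t_j})\mathcal LY'|\le Cc_\delta\sqrt h\,|(\mathcal E^h\Theta)(r)|.$$
We also have $Y(r)B=(\mathcal E\Theta)(r)+\mathcal G\nu(r)B$ and $|\alpha-1|+|\beta|\le C|z-1|$. Therefore
$$\begin{aligned}|g(r)B|\le C\Big(&c_\delta(\sqrt h+|z-1|)\,|(\mathcal E^h\Theta)(r)|+|z-1|\,|(\mathcal R^\sharp\Theta)(r)|\\&+|((\mathcal E-\mathcal E^h)\Theta)(r)|\Big).\end{aligned}$$
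Since $\|\Theta\|\le1$, composition with $\Theta$ does not increase Hilbert–Schmidt norms. Thus, however large $\mathcal R$ may be,
$$\int_{\rm good}|g(r)B|^2dr\le Cc_\delta^2\big(h+|z-1|^2\big).\tag{19}$$

For the major agent, put $\Delta=\mathcal T-\mathcal T^h=\mathcal C(\mathcal E-\mathcal E^h)$. By (1), the derivative of $j_{r,B\xi}$ at $\hat a(r)\xi$ is
$$P_r\big[\Delta^*(\mathcal T^h\Theta)(r)\xi+\mathcal T^*(\Delta\Theta)(r)\xi\big].$$
By Theorems 1(b) and 3, the contribution of the good steps to the $B$-terms of (12) is at most
$$C\big(|\Delta^*\mathcal T^h\Theta|^2+|\Delta\Theta|^2\big)\le C|\Delta|^2\le Ch.\tag{20}$$

**Step (iii.d): the remaining shocks and the initial condition.**

Suppose that $M_r(\mathcal R_{z_0})$ is invertible for some $z_0\in\{0,-1\}$. The difference $M_r(\mathcal R_z)-M_r(\mathcal R_{z_0})$ is rational in $z$. Its range lies in a fixed finite-dimensional space, since the adjoint of a step operator takes values in the step functions. Invertibility of $M_r(\mathcal R_z)$ is therefore decided by a rational determinant that equals $1$ at $z_0$. It fails for only finitely many $z$.

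This argument applies with $z_0=0$ to all but finitely many $r$. By Step (iii.a), it applies with $z_0=-1$ to $r=0$. The set of singular pairs $(r,z)$ is measurable by norm continuity. By Fubini's theorem, for almost every $z$, the operator $M_r(\mathcal R_z)$ is invertible both at $r=0$ and for almost every $r$.

Fix such a $z$ and write $M_r=M_r(\mathcal R_z)$. For $c'$ large enough, the set $\mathfrak I=\{r:\|M_r^{-1}\|\le c'\}$ has complement of measure at most $\delta$. For $r\in\mathfrak I$, define
$$(a(r)E,\nu(r)E)=-M_r^{-1}P_r\big(\mathcal T^*\mathcal Ce(r)E,\ \mathcal Le(r)E\big),$$
$$\kappa(r)E=\nu(r)E-\mathcal Ra(r)E .$$
This leaves $\mathcal R$ unchanged and gives
$$a(r)E=-P_r\mathcal T^*\mathcal CY(r)E,\qquad \nu(r)E=-P_r\mathcal LY(r)E .$$
These identities and the causality of $\mathcal R$ show that the new kernels are bounded, measurable and causal. They also show that the $E$-terms of (12) and (13) vanish on $\mathfrak I$.

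Off $\mathfrak I$, set $a(r)E=0$ and $\kappa(r)E=0$. Then $Y(r)E=e(r)E$, and these times contribute at most $C\delta$.

Finally, (11) is equivalent to
$$M_0(a_\circ\chi,\nu_\circ\chi)=-\big(\mathcal T^*(\mathcal Ce_\circ\chi-c_0),\ \mathcal Le_\circ\chi-c\big).$$
This equation is solvable, and its solution is linear in $\chi$ with bounded coefficient functions. Put $\kappa_\circ=\nu_\circ-\mathcal Ra_\circ$.

By (12), (13), (19) and (20), every agent's regret is now at most
$$C\big(\delta+c_\delta^2(h+|z-1|^2)\big).$$
Choose first $\delta$, then $h$, and then $z$ close to $1$, so that this is at most $\epsilon/2$. This proves assertion (i).

#### (II) Finite population

We use the standard comparison argument [4]. Constants may now depend on the profile, but not on $N$ or $i$. Put $\rho_N=N^{-1/2}+|\pi^N-\pi|$ and $\gamma=x^{(N)}-\bar x^\pi$.

Suppose that all agents follow (7), except possibly one agent $i$ whose normalized control satisfies $\mathbb E|\tilde u^i|^2\le L$. The equations of agents who follow (7) are
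$$dy=(Bu+F_0\gamma)\,dt+\sigma_0dw^0,$$
$$d(x^j-\bar x^k)=\big[(\tilde A_k-\tilde B_k\tilde B_k^\top\Xi_k)(x^j-\bar x^k)+F_k\gamma\big]dt+\sigma_kdw^j .$$
For a deviating major or minor agent, the corresponding equation is
$$dy=(\tilde B_0\tilde u^0+\tilde F_0\gamma)\,dt+\sigma_0dw^0,$$
$$d(x^i-\bar x^k)=\big[\tilde A_k(x^i-\bar x^k)+\tilde B_k(\tilde u^i-v^k)+\tilde F_k\gamma\big]dt+\sigma_kdw^i .$$

Deleting $\gamma$ gives the infinite-population system. Run that system with the same initial states, the same noises and the same deviating process $\tilde u^i$, and mark its solution by $\infty$. The noise cancels in the differences. By (5), (6) and Gronwall's inequality,
$$|X_t-X_t^\infty|+|u_t-u_t^\infty|+|v_t-v_t^\infty|+\max_j|x_t^j-x_t^{j,\infty}|\le C\int_0^t|\gamma_s|\,ds.\tag{21}$$

The limiting processes have second moments bounded in terms of $L$. If $k(j)$ is the type of agent $j$, then
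$$\gamma^\infty:=\frac1N\sum_{j=1}^Nx^{j,\infty}-\bar x^{\pi,\infty}=\frac1N\sum_{j=1}^N\big(x^{j,\infty}-\bar x^{k(j),\infty}\big)+\sum_k(\pi_k^N-\pi_k)\bar x^{k,\infty}.$$
Apart from a possible deviator, the terms of the first sum on the right are independent and centered. Hence $\sup_t\mathbb E|\gamma_t^\infty|^2\le C_L\rho_N^2$. By (21),
$$|\gamma_t|\le|\gamma_t^\infty|+C\int_0^t|\gamma_s|\,ds,$$
so $\sup_t\mathbb E|\gamma_t|^2\le C_L\rho_N^2$ as well.

The tracking errors and normalized controls of the two systems therefore differ by at most $C_L\rho_N$ in $L^2$ norm. By (4),
$$|J_i^N-J_i^\infty|\le C_L\rho_N.\tag{22}$$

When nobody deviates, these estimates do not involve $L$. They prove assertion (ii) and bound all equilibrium costs by some $C_*$. Take $L=2C_*$. By (4), a deviation with $\mathbb E|\tilde u^i|^2>L$ is unprofitable. For every other deviation, two applications of (22) and assertion (i) give assertion (iii). ∎

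**Remark 1.** Letting $\epsilon$ decrease slowly with $N$ gives decentralized linear $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. The proof gives no bound on $C_\epsilon$, and hence no rate for $\epsilon_N$.

### 4.4. Examples

**Example 1 (Blow-up of the consistency equations).** Let $n=m=K=1$, and let all matrices $A_k,F_k,G_k,Q_k,S_k$ vanish. Take
$$B_0=B_1=R_0=R_1=\widehat Q_1=1,\qquad \widehat Q_0=3,\qquad H_0=2,\qquad H_1=-1,\qquad\widehat H_1=4 .$$
With $\theta=1-(T-t)$, substitution shows that the solution of (9) is
$$\Pi=\begin{bmatrix}3/\theta&-6/\theta^2\\-6/\theta^2&12/\theta^3\end{bmatrix},\qquad \Lambda=[\,1,\ -3/\theta\,].$$
The solvability assumption of [1] therefore fails for every $T\ge1$.

Here $D(T)=1-3T$. At $T=1/3$, the kernels of $I+\mathcal K$ and $I+\mathcal K^*$ consist of the constants. Moreover $|\mathcal C\mathcal G1|=2\sqrt3\,T$ and $\langle1,\mathcal L\mathcal E1\rangle=T^2$, so Assumption 4 holds there too. Theorem 5 applies for every $T>0$.

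**Example 2 (No exact infinite-population equilibrium).** In Example 1, change $B_0$ to $0$. Take $\sigma_0=1$, $x^0_0=0$, $b_k=\eta_k=0$ and $T>1/3$. Still $D(T)=1-3T\ne0$, so Theorem 5 applies. Now $x^0=w^0$, with filtration $(\mathcal F_t^0)$.

Let a representative minor agent use any square-integrable control, linear or not. Let $v_t$ be its conditional mean given $\mathcal F_t^0$, so that the mean field is $\bar x_t=\int_0^tv_s\,ds$. The conditional mean of the agent's Gâteaux derivative is
$$g_t=v_t+\mathbb E[w^0_T-3\bar x_T\mid\mathcal F_t^0].$$
Write $v_t=\mathbb Ev_t+\int_0^t\nu(t,r)\,dw^0_r$ and $W(r)=\int_r^T\nu(t,r)\,dt$. The stochastic integrand of $g_t$ is $\nu(t,r)+1-3W(r)$. With $s=T-r$, the Cauchy–Schwarz inequality gives
$$\int_r^T(\nu+1-3W)^2dt\ge\frac{((1-3s)W+s)^2}{s}\ge\frac s2-(1-3s)^2\int_r^T\nu^2dt .$$

Integrate over $|s-\frac13|\le\delta$, where $\delta\le\delta_0:=\min(\frac13,T-\frac13)$. This yields
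$$\mathbb E|g|^2\ge\delta/3-9\delta^2\,\mathbb E|v|^2 .$$
Taking $\delta=\delta_0/(18+18\,\mathbb E|v|^2)$ gives $\mathbb E|g|^2\ge\delta/6$. By Theorem 1(c), the regret is at least $c_T/(1+\mathbb E|v|^2)$ for some $c_T>0$.

Hence there is no exact equilibrium, and the control energy of $\epsilon$-equilibria must diverge as $\epsilon\to0$.

**Example 3 (Non-resonance cannot be dropped).** Let $n=K=2$, $m=T=1$ and $R_k=1$, and let all $A_k,F_k,G_k,H_k,Q_k,S_k,b_k$ vanish. Let $N$ be even, with half of the minor agents of each type. With $\mathbf e_1,\mathbf e_2$ the standard basis of $\mathbb R^2$, take
$$B_k=\mathbf e_k,\qquad \widehat Q_k=\mathbf e_k\mathbf e_k^\top,\qquad \widehat H_k=\begin{bmatrix}0&4\\4&0\end{bmatrix}\quad(k=1,2),\qquad \eta_1=\mathbf e_1,\quad\eta_2=0 .$$

Fix any decentralized square-integrable laws, possibly nonlinear and dependent on $N$. Let $\mu_k$ be the average of $\mathbb E\int_0^1u^i_t\,dt$ over type $k$. A deviation by a minor agent leaves all other controls unchanged.

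Adding a constant $c$ to $u^i$ changes $J_i^N$ by $cg_i+c^2$. The numbers $g_i$ average to $2\mu_1-2\mu_2-1$ over type 1 and to $2\mu_2-2\mu_1$ over type 2. These averages sum to $-1$, so some agent has $|g_i|\ge1/2$ and can gain at least $1/16$. Thus no even $N$ admits a decentralized $\epsilon$-Nash equilibrium with $\epsilon<1/16$.
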